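# Decision Making with Nested Trials: Lower Bounds on Memory and Computation under Costly Information Acquisition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Zariphopoulou and Zhang study a decision maker who chooses between a known product and a new one, and who keeps learning after the purchase through a more accurate signal. They analyze two informational regimes and propose longer sequences of nested obstacle problems as a modeling template. We show how far the tractability of their model extends. We keep two products, a binary unknown value, Gaussian signals of increasing accuracy, constant fees and a constant positive information cost, with fixed payoff parameters. The trial regimes form an acyclic network with two exits per regime.

The initial exploration region remains an interval. However, if the information in the network is worth $\omega$, then coming within $\delta$ of the optimum may require $(\omega/\delta)^{1/2-o(1)}$ memory states, and the exponent $1/2$ is sharp. The required memory can be exponential in the number of regimes, even if the only aim is to beat an immediate purchase of the known product. Deciding whether to explore at all is PSPACE-hard. The value can be approximated in time polynomial in $1/\delta$, and a power of $1/\delta$ is necessary under the Exponential Time Hypothesis. The examples have an unbounded number of regimes, very weak signals and very small $\delta$.

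## 1 Introduction

This paper gives lower bounds for the framework of nested obstacle problems introduced by Xu, Zariphopoulou and Zhang [21].

**Motivation.** In [21], a decision maker (DM) pays for a signal about a new product $B$ and then buys either $B$ or a known product $A$. If she buys $B$, she observes a more accurate signal and may exchange it for a fee. In the cases solved there, three cut-off points describe her behavior, and a small system of equations determines them.

The authors present the nested structure as a template for multi-stage decisions, and they list several signals and more than two regimes among its extensions. There are good reasons to expect such extensions to stay simple. The state is a scalar martingale, the values are convex, and each stage is a time-homogeneous stopping problem. We show that these properties do not suffice.

**Modeling framework.** We keep the initial decision of [21] and replace the single post-purchase regime by $N$ trial regimes. In each trial, the DM uses $B$ and pays for a Gaussian signal at a constant rate. She ends the trial through one of two exits, each with a constant fee. An exit returns $B$, keeps $B$ for good, or starts a more accurate trial. Different routes may lead to the same trial. The product values, the discount rate and the cost rate are fixed numbers throughout.

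**Technical contribution.** The DM cannot steer her belief, and the signals differ only in their speed. Nevertheless, suitable fees make her record a word in the digits of her belief and retrace it later. We construct small groups of regimes that act identically near exponentially many beliefs. We verify them with quadratic supersolutions in a weak-signal limit, and then transfer them to the Bayesian model with explicit errors.

**Related Literature.** Learning with an adjustable signal admits explicit or semi-explicit solutions in the models of [3, 5, 11]. For one-dimensional optimal switching, [1, 14] characterize the value functions, and [19] computes all free boundaries under structural assumptions on the switching regions. Our limiting operator is the concave-majorant description of optimal stopping [4].

Partially observed control is PSPACE-hard when the number of hidden states grows [12]. With two hidden environments, NP-hardness is known for discrete models whose transition probabilities can be designed freely [2, 15]. Hardness is also known for some discrete problems with one numerical state variable [7, 8]. The closest construction to ours is that of Fearnley, Ibsen-Jensen and Savani [6], who encode truth assignments in the clock of a two-player timed game. We share with them the idea of storing an assignment in one real variable, and we let chance play the universal quantifier, as in [12]. In our setting there is no opponent, clock or drift, and all values must be convex.

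Learning with bounded memory is studied in [9, 20]. Our restriction is milder, since it applies only when the regime changes. Our upper bounds use standard ideas: discretization, the representation of plans by affine functions [17], and approximation of convex functions by tangents [16].

**Our Contributions.** For the networks described above, we prove two lower bounds, each with a corresponding upper bound.

i) *Memory.* Let $\omega$ be the largest gain that the trial signals provide. Up to a factor $\sqrt N\log(2N/\delta)$, a list of $O(\sqrt{1+\omega/\delta})$ plans per regime comes within $\delta$ of the optimum (Proposition 4). The exponent $1/2$ cannot be lowered, even when $N$ is logarithmic in the number of plans. In the same networks there is a prior at which exploration is profitable, but only with exponential memory (Theorem 12).

ii) *Computation.* It is PSPACE-hard to decide whether a prior lies in the exploration region, or to compute the lower cut-off point to a prescribed number of digits. Under the Exponential Time Hypothesis, approximating the value within $\delta$ requires a power of $1/\delta$ (Theorem 13). Polynomial space suffices, and so does time polynomial in $1/\delta$ (Proposition 5).

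Section 2 presents the model and the upper bounds, whose proofs are in the Electronic Companion. Section 3 contains the construction in the weak-signal limit. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 The decision making model with a network of trials

Product $A$ is worth $\mu$ and product $B$ is worth $\Theta\in\{l,h\}$. The discount rate is $\rho$, and information costs $C$ per unit of time. We fix
$$l=1,\qquad \mu=2,\qquad h=3,\qquad \rho=C=1 .$$
Under the belief $q=\mathbb P[\Theta=h]$, product $B$ has expected value $m(q)=1+2q$. While the DM observes $dY_t=\Theta\,dt+\sigma\,dW_t$, her belief solves
$$dq_t=\frac2\sigma\,q_t(1-q_t)\,dZ_t, \tag{2.1}$$
where $Z$ is a Brownian motion in her filtration. Stopping times may be infinite, with $e^{-\infty}=0$.

### 2.1 Nested optimal stopping problems

**Definition 1 (Trial network).** A trial network consists of regimes $1,\dots,N$, volatilities $\sigma_0,\dots,\sigma_N>0$, and two exits from each regime $i$. An exit has a destination $j\in\{A,B,1,\dots,i-1\}$ and a fee $R_{ij}>0$. We require $\sigma_N<\sigma_0$, and $\sigma_j<\sigma_i$ whenever an exit of $i$ leads to a regime $j$. With $U_A=\mu$ and $U_B=m$, the value functions are
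$$U_i(q)=\sup_\tau\mathbb E_q\Big[\int_0^\tau e^{-t}\big(m(q_t)-1\big)dt+e^{-\tau}\max_j\big(U_j(q_\tau)-R_{ij}\big)\Big],\tag{2.2}$$
$$V(q)=\sup_\tau\mathbb E_q\Big[-\int_0^\tau e^{-t}dt+e^{-\tau}\max\big(\mu,U_N(q_\tau)\big)\Big].\tag{2.3}$$
The maximum in (2.2) runs over the exits of $i$. The volatility is $\sigma_i$ in (2.2) and $\sigma_0$ in (2.3).

If $N=1$ and both exits lead to $A$, this is the nested model of [21, Section 2.1] with Gaussian signals and constant costs. The explicit solutions in [21] further assume that post-purchase information is free.

For continuous $g$, let $D_\sigma g(q)=\sup_\tau\mathbb E_q[e^{-\tau}g(q_\tau)]$. We use the following classical facts [4, 13]. We have $D_\sigma g=D_\sigma g^+\ge0$, the process $e^{-t}D_\sigma g(q_t)$ is a supermartingale, and the first entry into $\{D_\sigma g=g\}$ is optimal. Since $m(q_t)$ is a bounded martingale,
$$U_i-m+1=D_{\sigma_i}\Big(\max_j(U_j-R_{ij})-m+1\Big),\qquad V+1=D_{\sigma_0}\big(\max(\mu,U_N)+1\big).\tag{2.4}$$

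Without signals, the values would be $U^0_A=\mu$, $U^0_B=m$ and $U_i^0=\max\big(m-1,\max_j(U^0_j-R_{ij})\big)$. The *value of information* in the network is
$$\omega:=\max_{1\le i\le N}\ \max_{q\in[0,1]}\big(U_i(q)-U_i^0(q)\big).$$

A *plan* for regime $i$ prescribes all decisions from the entry into $i$ onward, using only the signal increments observed since that entry. Its expected payoff given $\Theta$ does not depend on the past. Its payoff is therefore affine in the belief at entry, and $U_i$ is the supremum of these affine functions.

**Definition 2 (Memory).** A strategy has memory $K$ if each trial regime has a list of at most $K$ plans such that, on entering the regime, the DM continues with a plan from its list. She may use the whole past to select the plan.

### 2.2 The exploration region and two upper bounds

Let $\mathcal E=\{V>\max(\mu,U_N)\}$ be the exploration region. We first check that its shape is the same as in [21].

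**Proposition 3.** *The functions $U_i$ and $V$ are convex, non-decreasing and $2$-Lipschitz. The set $\mathcal E$ is empty or an open interval.*

*Proof.* Each function is a supremum of affine functions. Solve (2.1) from $q\le q'$ with the same $Z$. The difference $\Delta_t=q'_t-q_t$ is a bounded non-negative martingale. By induction over the regimes, the payoffs of any $\tau$ differ by an amount between $0$ and
$$2\,\mathbb E\Big[\int_0^\tau e^{-t}\Delta_t\,dt+e^{-\tau}\Delta_\tau\Big]=2(q'-q).$$

The belief under $\sigma_0$ is a slowed-down version of the belief under $\sigma_N$. Hence $e^{-t}(U_N-m+1)(q_t)$ is a non-negative supermartingale under $\sigma_0$ as well, and so is $e^{-t}(U_N+1)(q_t)$.

The absorbing states $0$ and $1$ are not in $\mathcal E$. Let $(a,b)$ be a component of $\mathcal E$, so that the exit time from $(a,b)$ is optimal there. If $U_N(b)\le\mu$, this gives $V\le\mu$ on $(a,b)$. If $U_N(a)\ge\mu$, it gives $V\le U_N$. Thus $U_N(a)<\mu<U_N(b)$, which can hold for at most one component. ∎

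Since $V(0)=\mu$, the lower cut-off point $\underline q:=\max\{q:V(q)=\mu\}$ is well defined. The next two results are proved in the Electronic Companion.

**Proposition 4.** *For every trial network, prior $q$ and $\delta\in(0,1]$, some strategy with memory*
$$K=O\Big(\sqrt{N(1+\omega/\delta)}\,\log(2N/\delta)\Big)$$
*earns at least $V(q)-\delta$.*

In computational statements, the numbers $\sigma_i^2$, $R_{ij}$, $\delta$ and the prior $q\in(0,1)$ are rationals written in binary. We denote the total input length by $L$.

**Proposition 5.** *The value $V(q)$ can be computed within $\delta$ in time polynomial in $L$ and $1/\delta$. It can also be computed within $\delta$ in space polynomial in $L$.*

## 3 The limiting problem for weak signals

When signals are weak, the rescaled belief behaves like a Brownian motion with a constant running cost. We carry out the construction in this setting, and justify the approximation in Section 4.1.

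### 3.1 Circuits of stopping problems

For $f:\mathbb R\to\mathbb R$ and $c\in\mathbb R$, let
$$S_cf(x)=\sup_{a\le x\le b,\ a<b}\Big\{\frac{(b-x)f(a)+(x-a)f(b)}{b-a}-\frac c2(x-a)(b-x)\Big\}.\tag{3.1}$$
Equivalently, $S_cf-cx^2/2$ is the least concave majorant of $f-cx^2/2$. It is finite in all our applications. We call the second derivative of a parabola its *curvature*. The following properties are immediate.

- **(S1)** $S_c$ is monotone and $S_cf\ge f$. If $f\le\Phi$ and $\Phi-cx^2/2$ is concave, then $S_cf\le\Phi$.
- **(S2)** If $Q$ is a parabola of curvature $c$ and $f\ge Q$ at two points, then $S_cf\ge Q$ between them.
- **(S3)** $S_c$ commutes with translations and with the addition of affine functions. It preserves Lipschitz bounds.

A *gate* of curvature $c$ with constants $\alpha,\alpha'$ maps $F,F'$ to $S_c\max(F+\alpha,F'+\alpha')$. A *circuit* is a finite sequence of gates, each applied to earlier gates or to the two *inputs* $-x$ and $x$. Its output is the last gate. A circuit is *admissible* if:

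- its curvatures lie in $[12,25]$, and its constants are bounded by an absolute constant;
- each gate has strictly larger curvature than the gates it uses;
- each gate depends, directly or indirectly, on both inputs.

Gates will become regimes, and the inputs will become the products $A$ and $B$.

The *join at level $c$* of $F_1,\dots,F_r$ is $G_r$, where $G_0=F_1$ and $G_i=S_{c+i/(2r)}\max(G_{i-1},F_i)$. It dominates every $F_i$. By (S1), it lies below every common majorant $\Phi$ for which $\Phi-cx^2/2$ is concave.

The next lemma shows that a gate averages small losses.

**Lemma 6.** *Let $Q$ be a parabola of curvature $c$. Let $g>0$, $a\ne b$, and $z=\theta a+(1-\theta)b$ with $\theta\in[0,1]$. Suppose that, as functions of $u\in\mathbb R$,*
$$F\le Q-\tfrac g2(u-a)^2-\eta_a,\qquad F'\le Q-\tfrac g2(u-b)^2-\eta_b .$$
*Then, with $s=(\eta_b-\eta_a)/(b-a)$,*
$$S_c\max(F,F')\le Q+\tfrac g2(u-z)^2-\big(\theta\eta_a+(1-\theta)\eta_b-s^2/g\big).$$

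*Proof.* Let $\lambda(u)=\eta_a+s(u-a)-s^2/(2g)$. The inequality $|sv|\le gv^2/2+s^2/(2g)$ shows that both $F$ and $F'$ lie below $Q-\lambda$. By (S1), so does the gate. The same inequality gives $\lambda(u)\ge\lambda(z)-s^2/(2g)-g(u-z)^2/2$. ∎

### 3.2 Addresses and rails

Fix an integer $d\ge2$ and set
$$y=\frac1{1000d},\qquad\beta=\frac y{10},\qquad z_j=\Big(\frac{d+1}2-j\Big)y\quad(1\le j\le d).$$
Let $\ell_j$ be the tangent line to $\Gamma(u)=-3u^2/2$ at $z_j$. An *address* of depth $k$ is a word $w\in\{1,\dots,d\}^k$. The *chart* $F^w$ of a function $F$ is defined by
$$F^{\varnothing}(u)=F(u)-8u^2,\qquad F^{wj}(u)=\frac4{\beta^2}\,(F^w-\ell_j)(z_j+\beta u).\tag{3.2}$$

Consider a gate with curvature $16+4^{-k}c$ and constants $(\beta^2/4)^k\alpha$ and $(\beta^2/4)^k\alpha'$. By (3.1), it acts in *every* chart of depth $k$ as
$$S_c\max(F^w+\alpha,F'^w+\alpha').$$
We specify gates in these units, and say that this gate has curvature $c$ *at depth $k$*. Curvature $c$ at depth $k$ is curvature $4c$ at depth $k+1$.

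Let
$$\Phi_\pm(u)=-8u^2\pm u+4(|u|-1)_+^2 .$$
These functions are $C^1$, with second derivative at most $-8$. A pair $(F_-,F_+)$ is *on* at $w$ if $F^w_\pm\le\Phi_\pm$, with equality on $[-1,1]$. It is *off* at $w$ if $F_\pm^w\le\Phi_\pm-1$. We call it a *pair of rails* of depth $k$ if it is on or off at each address of that depth. The inputs $(-x,x)$ are on at the empty address.

**Lemma 7.** *Let $Q(u)=cu^2/2+su+t$, with $-4\le c\le3$ and $|s|\le1/2$. Put*
$$u_\pm=\frac{\pm1-s}{c+16},\qquad\alpha_\pm=(Q-\Phi_\pm)(u_\pm).$$
*Then $1/38\le\pm u_\pm\le1/8$, and*
$$\Phi_\pm+\alpha_\pm\le Q-2(u-u_\pm)^2.\tag{3.3}$$
*Given rails of depth $k$, let $\langle Q\rangle$ be the gate applied to them with curvature $c$ and constants $\alpha_\pm$ at that depth. If the rails are on at $w$, then $\langle Q\rangle^w\le Q$, with equality on $[-1/38,1/38]$. If they are off at $w$, then $\langle Q\rangle^w\le Q-1$.*

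*Proof.* The bounds on $u_\pm$ follow from $12\le c+16\le19$. The function $Q-\Phi_\pm-\alpha_\pm$ vanishes to first order at $u_\pm$, and its second derivative is at least $4$. This proves (3.3). The rest follows from (S1) and (S2). ∎

**Lemma 8 (Branching).** *Let $J\subseteq\{1,\dots,d\}$ be non-empty. From rails of depth $k$, at most $4d$ gates produce rails of depth $k+1$. The new rails are on at $wj$ if the old ones are on at $w$ and $j\in J$. They are off at all other addresses.*

*Proof.* Define
$$Q_{j,\pm}=\Gamma-\tfrac12(u-z_j)^2\pm\tfrac\beta4(u-z_j),\qquad \overline Q_{j,\pm}=Q_{j,\pm}+(|u-z_j|-\beta)_+^2 .$$
The parabola $Q_{j,\pm}$ has curvature $-4$ and satisfies the assumptions of Lemma 7. The function $\overline Q_{j,\pm}$ is $C^1$, with second derivative at most $-2$. The change of chart from $w$ to $wj$ maps $\overline Q_{j,\pm}$ to $\Phi_\pm$.

For each sign, let the new rail be the join at level $-2$, at depth $k$, of the gates $\langle Q_{i,\pm}\rangle$ with $i\in J$.

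Let $i\ne j$, and write $\zeta=z_j-z_i$ and $v=u-z_j$. For $|t|\le\beta$,
$$Q_{j,\pm}+(v-t)^2-Q_{i,\pm}=(v-t)^2+\zeta v+\frac{\zeta^2}2\mp\frac{\beta\zeta}4\ \ge\ \frac{\zeta^2}4-\frac{5\beta|\zeta|}4\ \ge\ \frac{\beta^2}4,$$
because $|\zeta|\ge10\beta$. Minimizing over $t$ gives $Q_{i,\pm}\le\overline Q_{j,\pm}-\beta^2/4$.

Thus, in chart $w$, every argument of the join lies below $\overline Q_{j,\pm}$, and so does the join. If the old rails are on at $w$ and $j\in J$, one argument equals $\overline Q_{j,\pm}$ on $[z_j-\beta,z_j+\beta]$. The new rails are then on at $wj$. Otherwise, all arguments lie below $\overline Q_{j,\pm}-\beta^2/4$, and the new rails are off at $wj$. ∎

Starting from the inputs and always taking $J=\{1,\dots,d\}$, we obtain the *full rails*, which are on at every address. Let $T_k$ be the gate $\langle0\rangle$ applied to the full rails of depth $k$. Then
$$T_k^w\le0\quad\text{and}\quad T_k^w(0)=0\qquad\text{for all }w\text{ of depth }k.\tag{3.4}$$

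### 3.3 Averaging over a digit

We say that $F$ *has deficit $\eta$* at $w$ if $F^w(u)\le4u^2-\eta$ for all $u$. A function with deficit $\eta$ also has every smaller deficit. We say that $F$ *attains* $w$ if $F^w(0)\ge0$. Let
$$\chi:=\frac{\beta^2}{48}=\frac1{48\cdot10^8\,d^2}.$$

**Lemma 9 (Averaging).** *From functions $F_1,\dots,F_d$ and the full rails of depth $k$, a fixed group of $2d-1$ gates produces a function $\operatorname{Av}(F_1,\dots,F_d)$ with the following properties at each address $w$ of depth $k$.*

*i) If each $F_j$ has deficit $\eta_j\in[0,d^{-3}]$ at $wj$, then $\operatorname{Av}$ has deficit $\chi(\eta_1+\dots+\eta_d)/d$ at $w$.*

*ii) If each $F_j$ attains $wj$, then $\operatorname{Av}$ attains $w$.*

*Proof.* We work in chart $w$. No parameter below depends on $w$. Put $x_d=0$ and, for $j=d,\dots,2$,
$$c_j=4+\frac jd,\qquad x_{j-1}=x_j-\frac{3y}{c_j-3},\qquad b_j=x_{j-1}+\frac{3yj}{c_j-3}.$$
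Let $b_1=x_1$. Then $|b_j|\le3dy=0.003$ for all $j$. For $j\ge2$,
$$x_j=\tfrac{j-1}j\,x_{j-1}+\tfrac1j\,b_j,\qquad b_j-x_{j-1}\ge3y.\tag{3.5}$$

*Step 1: moving from $z_j$ to $b_j$.* Let $Q_j=\ell_j+\frac32(u-z_j)^2$, so that $Q_j'(u)=3u-6z_j$. Apply Lemma 7 to $Q_j$, and choose a sign for which $b_j$ lies between $z_j$ and $u_\pm$. Let $H_j$ be the gate of curvature $3$ applied to $F_j$, with constant $0$, and to the full rail of that sign, with constant $\alpha_\pm$.

By (3.2), the assumption in i) reads
$$F_j^w\le Q_j-\tfrac12(u-z_j)^2-e_j,\qquad e_j:=\frac{\beta^2\eta_j}4\le\bar e:=\frac{y^2}{400d^3}.$$
We have $|u_\pm-z_j|\ge1/40$ and $|b_j-z_j|\le0.0035$, so the weight of $z_j$ in $b_j$ exceeds $1/2$. Also, $e_j/2-1600e_j^2\ge e_j/4$. Lemma 6 with $g=1$, together with (3.3), gives
$$H_j^w\le Q_j+\tfrac12(u-b_j)^2-e_j/4.\tag{3.6}$$
Under the assumption in ii), property (S2) gives $H_j^w(b_j)\ge Q_j(b_j)$.

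*Step 2: combining the $H_j$.* Let $P_1=Q_1$. For $j\ge2$, let $P_j$ be the parabola of curvature $c_j$ with
$$P_j(x_j)=0,\qquad P_j'(x_j)=3x_j+3y(j-d).$$
The second identity also holds for $j=1$. Direct substitution gives
$$P_j'(x_{j-1})=P_{j-1}'(x_{j-1}),\qquad P_j'(b_j)=3b_j+3y(2j-1-d)=Q_j'(b_j).\tag{3.7}$$
Set $X_1=H_1$. For $j\ge2$, let $X_j$ be the gate of curvature $c_j$ applied to $X_{j-1}$ and $H_j$, with constants $(P_j-P_{j-1})(x_{j-1})$ and $(P_j-Q_j)(b_j)$. Define $\operatorname{Av}=X_d$.

In case ii), property (S2) gives $X_j^w(x_j)\ge P_j(x_j)$ by induction. Hence $X_d^w(0)\ge0$.

In case i), let $g=1/(2d)$, $t_1=e_1/4$, and
$$t_j=(1-1/d)\,\bar t_j,\qquad\text{where }\ \bar t_j=\tfrac{j-1}j\,t_{j-1}+\tfrac1j\cdot\tfrac{e_j}4 .$$
All these numbers lie in $[0,\bar e]$. We claim that, for $j\ge2$,
$$X_j^w\le P_j+\tfrac g2(u-x_j)^2-t_j .$$
By (3.6) and induction, the parabolas bounding $X_{j-1}^w$ and $H_j^w$ have curvature at most $c_j-g$. By (3.7), Lemma 6 therefore applies to $P_j$ at the points $x_{j-1}$ and $b_j$, with losses $t_{j-1}$ and $e_j/4$. The larger loss is at most $\min(\bar e,d\,\bar t_j)$. By (3.5),
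$$\frac{s^2}g\le\frac{2d^2\,\bar e\,\bar t_j}{9y^2}\le\frac{\bar t_j}d,$$
and the claim follows.

Finally, $P_d+\frac g2u^2\le4u^2$, and
$$t_d\ge\Big(1-\frac1d\Big)^{d-1}\frac1d\sum_j\frac{e_j}4\ \ge\ \frac\chi d\sum_j\eta_j .$$
This proves i). ∎

All circuits used below are admissible. At depth $k$, their gates have the following curvatures.

| Gates | Curvature at depth $k$ |
|---|---|
| rails of depth $k$ | at most $-6$ |
| $\langle Q_{j,\pm}\rangle$ and their joins | $-4$ and $(-2,-3/2]$ |
| $\langle0\rangle$ and joins of such gates | $0$ and $(0,1/2]$ |
| $H_j$ and $X_2,\dots,X_d$ | $3$ and $(4,5]$ |
| joins of averages | $(8,17/2]$ |

A gate of curvature at most $17/2$ at depth $k+1$ has curvature below $3$ at depth $k$, so it may serve as $F_j$ in Lemma 9. Every gate is created at some depth $k$ with curvature $c\in[-4,17/2]$, so its actual curvature $16+4^{-k}c$ lies in $[12,25]$. All constants are bounded independently of $d$ and $k$, and every gate descends from one that uses both inputs.

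## 4 The general model: lower bounds for nested trials

### 4.1 From circuits to trial networks

We write $q=\frac12+\varepsilon x$ and regard functions of $q$ as functions of $x$, where $|x|\le1/(2\varepsilon)$.

**Lemma 10.** *Let $\nu\in\{1,3\}$, $c\ge12$ and $\sigma^2=c/(8\nu\varepsilon)$. Let $\Lambda\ge1$ satisfy $\varepsilon\Lambda\le1/16$, and let $e\ge0$. Let $f:\mathbb R\to[-\Lambda,\infty)$ be $2$-Lipschitz, and let $g$ be continuous.*

*i) If $g\le\nu+\varepsilon(f+e)$, then $D_\sigma g\le\nu+\varepsilon(S_cf+e+3\varepsilon\Lambda)$.*

*ii) Suppose that $|x|+1\le\Lambda$, and that $f\le\Lambda$ and $g\ge\nu+\varepsilon(f-e)$ on $[x-1,x+1]$. Then $D_\sigma g(x)\ge\nu+\varepsilon(S_cf(x)-e-3\varepsilon\Lambda)$.*

*Proof.* For a parabola $P$, the generator of (2.1) maps $\nu+\varepsilon P$ to
$$\nu\,\frac{P''}c\,(1-4\varepsilon^2x^2)^2.\tag{4.1}$$
The first term in (3.1) is at most $f(x)+4(x-a)(b-x)/(b-a)$. Hence only intervals with $b-a\le8/c$ matter in (3.1), and
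$$|S_cf-S_{c'}f|\le\frac{8|c-c'|}{\min(c,c')^2}\qquad(c'>0).\tag{4.2}$$

i) Let $c'=c(1-\varepsilon\Lambda)$ and fix $x$. A supporting line of the concave majorant gives a parabola $P\ge f$ of curvature $c'$ with $P(x)=S_{c'}f(x)$. Expression (4.1) is at most $\nu-\varepsilon\Lambda\le\nu+\varepsilon P$. The discounted process $\nu+\varepsilon P$ is therefore a non-negative supermartingale. Thus $D_\sigma g(x)\le\nu+\varepsilon(P(x)+e)$, and (4.2) concludes.

ii) Let $c'=c(1+4\varepsilon\Lambda)$, and take $a\le x\le b$ with $0<b-a\le1$. Let $P$ be the parabola of curvature $c'$ that agrees with $f$ at $a$ and $b$. On $[a,b]$ we have $P\le\Lambda$, and (4.1) is at least
$$\nu(1+4\varepsilon\Lambda)(1-\varepsilon\Lambda/2)\ge\nu+\varepsilon\Lambda .$$
The discounted process $\nu+\varepsilon P$ is therefore a submartingale until the exit from $(a,b)$. Thus $D_\sigma g(x)\ge\nu+\varepsilon(P(x)-e)$. We maximize over $a,b$ and use (4.2). ∎

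**Proposition 11.** *Consider an admissible circuit with $N$ gates and output $F\le12x^2$, and let $0<\eta\le1/400$. There are a number $\varepsilon>0$ with $1/\varepsilon=O(N^3/\eta^2)$ and a trial network with one regime per gate such that $\omega\le\varepsilon N$ and $U_N(q_0)<\mu$, where $q_0=\frac12-\frac\varepsilon{96}$. Moreover:*

*i) If $F(0)=0$, then $V(q_0)\ge\mu+\varepsilon\eta^2/16$ and $V(\frac12)\ge\mu+\varepsilon/192+\varepsilon\eta/4$.*

*ii) If $F\le12x^2-\eta$, then $V(q_0)=\mu$ and $V(\frac12)\le\mu+\varepsilon/192$.*

*For rational data, the network and $\varepsilon$ are computable in polynomial time.*

*Proof.* *Step 1: positive fees.* Write the gates as $F_i=S_{c_i}\max_j(F_j+\alpha_{ij})$, with $F_A=-x$, $F_B=x$ and $F_N=F$. Set
$$\pi_A=\pi_B=0,\qquad\pi_i=\max_j(\pi_j+\alpha_{ij})+\frac1{96N}.$$
By induction, $F_i\ge\pm x+\pi_i-i/(96N)$ for one of the two signs. Since $F\le12x^2$ and $\min_x(12x^2\mp x)=-1/48$, we obtain $\pi_N\le-1/96$. We now increase $\pi_N$ to $-1/192-\eta/2$.

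The numbers $r_{ij}=\pi_i-\pi_j-\alpha_{ij}$ are positive and of size $O(N)$. The functions $f_i=F_i-\pi_i$ are $1$-Lipschitz and satisfy
$$f_i=S_{c_i}\max_j(f_j-r_{ij}),\qquad f_N=F+\frac1{192}+\frac\eta2 .$$

*Step 2: the network.* Let $\Lambda=3N+5+\sum r_{ij}=O(N^2)$, and set
$$\varepsilon=\frac{\eta^2}{48(N+1)\Lambda},\qquad R_{ij}=\varepsilon r_{ij},\qquad\sigma_i^2=\frac{c_i}{8\varepsilon},\qquad\sigma_0^2=\frac4\varepsilon .$$
By admissibility, the volatilities are ordered as Definition 1 requires.

Let $f_i^0$ be the function obtained by omitting all the operators $S_c$ from the recursion for $f_i$. For $1$-Lipschitz $f$, property (S1) gives $S_cf\le f+1/(2c)$. Since every gate depends on both inputs,
$$|x|-\sum r_{ij}\ \le\ f_i^0\ \le\ \max_j(f_j-r_{ij})\ \le\ f_i\ \le\ f_i^0+\frac N{24}\ \le\ |x|+N.\tag{4.3}$$

Define $u_i$ by $U_i=2+\varepsilon(x+u_i)$. Then $u_A=-x$, $u_B=x$, and $U_i-m+1=1+\varepsilon(u_i-x)$. We apply Lemma 10 to (2.4), with $\nu=1$ and $f=\max_j(f_j-r_{ij})-x$. The required bounds on $f$ follow from (4.3). By induction,
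$$u_i\le f_i+3i\varepsilon\Lambda\ \text{ everywhere},\qquad u_i\ge f_i-3i\varepsilon\Lambda\ \text{ for }|x|\le N+2-i.\tag{4.4}$$

Note that $3(N+1)\varepsilon\Lambda=\eta^2/16$. Since $U_i^0\ge2+\varepsilon(x+f_i^0)$, relations (4.3) and (4.4) give $\omega\le\varepsilon N$. At $x_0=-1/96$ we have $u_N(x_0)\le5/768+\eta<-x_0$, that is, $U_N(q_0)<\mu$.

*Step 3: the initial regime.* Its volatility corresponds to $\nu=3$ and $c=96$.

In case i), let $f=\max(0,x+f_N)$ and $s=\eta/2$. Then $f(0)=1/192+s$, and the interval $[x_0-s,0]$ in (3.1) gives
$$S_{96}f(x_0)\ge\frac{s\,(1/192+s)}{s+1/96}-\frac s2=\frac{s^2}{2(s+1/96)}\ge\frac{\eta^2}8 .$$
Lemma 10 ii) and (4.4) yield the bound at $q_0$. The bound at $1/2$ follows from $V\ge U_N$ and (4.4).

In case ii), the upper bound in (4.4) gives
$$x+u_N\le x+12x^2+\tfrac1{192}\le48(x-x_0)^2.$$
Thus $3+48\varepsilon(x-x_0)^2$ dominates $\max(\mu,U_N)+1$. By (4.1), its generator is at most $3$, so its discounted process is a supermartingale. Therefore
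$$V\le\mu+48\varepsilon(x-x_0)^2,\tag{4.5}$$
which proves both assertions. ∎

### 4.2 Case 1: Limited memory

**Theorem 12.** *For every $\kappa>0$ there is a constant $c_\kappa$ such that the following holds for infinitely many $K$. There are a trial network and a number $\delta\in(0,1]$ with*
$$N\le c_\kappa\log K,\qquad\delta\ge K^{-c_\kappa},\qquad\omega/\delta\le K^{2+\kappa},$$
*for which:*

*i) at the prior $1/2$, every strategy with memory $K$ earns at most $V(1/2)-\delta$;*

*ii) at some prior $q_0\in\mathcal E$, we have $V(q_0)>\mu$, but every strategy with memory $K$ earns at most $\mu$.*

*Proof.* Choose an even $d$ with $d^{\kappa/2}\ge48\cdot10^8$. For $n\ge1$, let $K=d^n/2$.

*Step 1: the network.* Build the full rails to depth $n$. Put $G_n=T_n$ and, for $k=n-1,\dots,0$, let $G_k=\operatorname{Av}(G_{k+1},\dots,G_{k+1})$ at depth $k$. The circuit has $N\le6dn$ gates. By (3.4) and Lemma 9, its output satisfies $G_0\le12x^2$ and $G_0(0)=0$.

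Apply Proposition 11 with $\eta=\chi^nd^{-3}/2$, and let $\delta=\varepsilon\eta/4$. For large $n$,
$$\omega/\delta\le8Nd^3\,(48\cdot10^8d^2)^n\le K^{2+\kappa}.$$
The bounds on $N$ and $\delta$ follow from $N\le6dn$ and $1/\delta=O(N^3/\eta^3)$.

*Step 2: one plan serves at most one address.* For $w$ of depth $n$, iterating (3.2) gives
$$F^w(u)=(4/\beta^2)^n\,(F-\Pi_w)(\xi_w+\beta^nu).$$
Here $\Pi_w$ is a parabola of curvature $16$, and
$$\xi_w=\sum_{k=1}^n\beta^{k-1}z_{w_k},\qquad p_w:=\Pi_w'(\xi_w)=\sum_{k=1}^n\big(16-3\cdot4^{1-k}\big)\beta^{k-1}z_{w_k}.$$
In particular, $|\xi_w|,|p_w|<1/100$. If $w$ and $w'$ first differ in position $k$, then
$$|p_w-p_{w'}|\ge y\beta^{k-1}\Big(13-\frac{16d\beta}{1-\beta}\Big)\ge120\beta^n.\tag{4.6}$$

Fix a strategy with memory $K$, and let $i$ be the regime of the gate $T_n$. Write the payoff of each plan listed for $i$ as
$$2+\varepsilon\big(x+a(x)-\pi_i+3i\varepsilon\Lambda\big),$$
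with $a$ affine. By (4.4), $a\le T_n$ on the whole belief interval.

Call $w$ *missed* if the slope of every listed $a$ is at distance at least $60\beta^n$ from $p_w$. By (4.6), at least half of the addresses are missed. For such a $w$, the derivative
$$(a^w)'(u)=(4/\beta)^n\,(a'-p_w-16\beta^nu)$$
has constant sign and modulus at least $1$ on $[-2,2]$. Since $a^w\le T_n^w\le0$ there, we get $a^w\le-1$ on $[-1,1]$.

Let $P_w$ be the parabola whose chart at $w$ is $4u^2-d^{-3}$. By (3.4), $P_w\ge T_n$ wherever $|u|\ge1/2$. Hence $a\le P_w$ on the whole belief interval, and every listed $a$ lies below
$$\widetilde T:=\min\Big(T_n,\ \min_{w\text{ missed}}P_w\Big).$$
Where $P_w<T_n$, its slope has modulus at most $|p_w|+24\beta^n<1$. Thus $\widetilde T$ is $1$-Lipschitz. Also, $\widetilde T\ge T_n-1$.

*Step 3: the loss reaches the initial decision.* The function $\widetilde T$ has deficit $d^{-3}$ at missed addresses and deficit $0$ at the others. Replace $T_n$ by $\widetilde T$ in the circuit. By $n$ applications of Lemma 9 i), the new output is at most $12x^2-\eta$.

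In the network, replace regime $i$ by a terminal reward equal to the maximum of its listed payoffs. By dynamic programming, the strategy earns at most the value $\widetilde V$ of this modified problem.

The upper bound in (4.4) holds for the modified problem and the modified circuit. At $i$ this is Step 2. At later gates it follows from Lemma 10 i), because the modified functions are $1$-Lipschitz and have decreased by at most $1$, which the choice of $\Lambda$ allows. Consequently, $\widetilde V$ satisfies (4.5). This gives $\widetilde V(q_0)\le\mu$ and $\widetilde V(1/2)\le\mu+\varepsilon/192$. We conclude by comparing with Proposition 11 i). ∎

*Discussion:* Part i) shows that the exponent $1/2$ in Proposition 4 cannot be lowered, even at the price of any polynomial factor in $N$ and $\log(1/\delta)$.

Both parts concern a single prior. If a DM's decisions depend only on her regime and belief, then her plan is determined by her belief at entry. To do better than buying $A$ at $q_0$, she must therefore enter one regime at exponentially many different beliefs.

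### 4.3 Case 2: Limited computation

We use the fact that deciding the truth of a quantified Boolean formula with a matrix in conjunctive normal form is PSPACE-complete [18]. By complementation, the same holds for disjunctive normal form. The Exponential Time Hypothesis (ETH) states that, for some $s>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{sn})$ [10].

**Theorem 13.** *Let the input be a trial network, a prior $q_0$ and an accuracy $\delta$, all written in binary.*

*i) It is PSPACE-complete to distinguish $V(q_0)=\mu$ from $V(q_0)\ge\mu+\delta$, given that one of them holds.*

*ii) It is PSPACE-hard to decide whether $q_0\in\mathcal E$, to approximate $V(q_0)-\mu$ within any multiplicative factor, and to compute $\underline q$ within $\delta$.*

*iii) Under ETH, there is $\gamma>0$ such that no algorithm computes $V(q_0)$ within $\delta$ in time $\delta^{-\gamma}L^{O(1)}$.*

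*Proof.* Take $d=2$ and identify the two digits with truth values. Consider a quantified formula in $w_1,\dots,w_n$ whose matrix is a disjunction of $M\ge1$ consistent terms. Call an address $w$ of depth $k$ *true* if the formula is true after its first $k$ variables are fixed to $w$. Let $\eta_k=\frac18(\chi/2)^{n-k}$.

We construct $G_n,\dots,G_0$ with the following property at depth $k$:

> $G_k$ has deficit $0$ at every address, attains every true address, and has deficit $\eta_k$ at every false address.

For each term, apply Lemma 8 $n$ times, taking for $J$ the values of the next variable that the term permits. The resulting rails are on exactly at the assignments that satisfy the term. Apply $\langle0\rangle$ to each of these $M$ pairs, and let $G_n$ be the join at level $0$. By Lemma 7, $G_n^w\le0$ for all $w$. Moreover, $G_n^w(0)=0$ if $w$ is true, and $G_n^w\le-1$ if it is false.

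Given $G_k$, we work at depth $k-1$. If $w_k$ is universally quantified, let
$$G_{k-1}=\operatorname{Av}(G_k,G_k).$$
A true address has two true extensions, and a false address has at least one false extension. Lemma 9 gives the property.

If $w_k$ is existentially quantified, let $G_{k-1}$ be the join at level $8$ of
$$\operatorname{Av}(G_k,T_k)\qquad\text{and}\qquad\operatorname{Av}(T_k,G_k).$$
By (3.4) and Lemma 9, both averages have deficit $0$ at every address. At a true address, one of them attains it. At a false address, both have deficit $\chi\eta_k/2$. The join preserves these properties.

The circuit has $N=O(nM)$ gates and rational data of polynomial length. Its output satisfies $G_0\le12x^2$. If the formula is true, then $G_0(0)=0$. If it is false, then $G_0\le12x^2-\eta_0$. Apply Proposition 11 with $\eta=\eta_0$, and put $\delta=\varepsilon\eta_0^2/16$. Then
$$\text{true}\ \Rightarrow\ V(q_0)\ge\mu+\delta,\qquad\text{false}\ \Rightarrow\ V(q_0)=\mu,\qquad1/\delta\le2^{O(n)}M^{3}.\tag{4.7}$$
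This proves hardness in i). Membership follows from Proposition 5.

For ii), recall that $U_N(q_0)<\mu$. Hence $q_0\in\mathcal E$ exactly when the formula is true. Any multiplicative approximation also separates the two cases of (4.7). By Proposition 3, $\underline q\le q_0-\delta/2$ in the first case, while $\underline q\ge q_0$ in the second. Computing $\underline q$ within $\delta/8$ therefore decides the formula.

For iii), a 3-SAT instance is unsatisfiable exactly when the universal closure of its negation is true. Here $M=O(n^3)$, so (4.7) gives $1/\delta\le2^{O(n)}$. For sufficiently small $\gamma$, the stated running time would contradict ETH. ∎

*Discussion:* The DM's initial rule still consists of at most two cut-off points. The difficulty lies entirely in locating them. By Proposition 5, the gap $\delta$ in part i) cannot be made inverse polynomial unless $\mathrm P=\mathrm{PSPACE}$.

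## 5 Conclusions and future research directions

For networks of Gaussian trials, the interval structure of the initial decision in [21] survives arbitrary nesting. Its small set of plans does not, and neither does its efficient solvability to high precision, unless $\mathrm P=\mathrm{PSPACE}$. What remains available is approximation at a cost polynomial in $1/\delta$. For memory, the exponent of $\omega/\delta$ is exactly $1/2$.

The examples have three restrictions. The number of regimes is unbounded, and regimes are shared by several routes. Information is costly in every regime. The volatilities lie within a factor of two of one another, but they grow exponentially with the depth $n$. We do not know whether the lower bounds persist for bounded volatilities or for free post-purchase information. The best exponent of $1/\delta$ in the running time also remains open.

## Electronic Companion

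*Proof of Proposition 4.* We construct the lists in the order $i=1,\dots,N$. Let $\widehat U_i$ be the maximum of the payoffs listed for $i$, with $\widehat U_A=\mu$ and $\widehat U_B=m$. We maintain two properties: $\widehat U_i$ has slopes in $[0,2]$, and $\widehat U_i\ge U_i-i\delta/N$.

Let $W$ be the value of (2.2) with each $U_j$ replaced by $\widehat U_j$. It is the supremum of the payoffs of those plans that continue with listed plans. As in Proposition 3, $W$ is convex with slopes in $[0,2]$. Moreover,
$$U_i-(i-1)\delta/N\le W\le U_i .$$
At each interior belief, an optimal such plan gives a supporting line of $W$. It suffices to approximate $W$ within $\delta/N$ by few of these lines.

For some $p\in[0,1]$, the function $U_i^0$ has slope $0$ to the left of $p$ and slope $2$ to its right. The oscillation of $W-U_i^0$ is at most $\omega'=\omega+\delta$. By convexity, the slopes of $W$ lie in $[0,\omega'/r]$ to the left of $p-r$, and in $[2-\omega'/r,2]$ to the right of $p+r$.

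Consider either interval of beliefs on which $r\le|q-p|\le2r$, and let $k=\lceil\sqrt{N\omega'/\delta}\,\rceil$. Divide it into at most $2k$ pieces, each of length at most $r/k$, in whose interiors the slope varies by at most $\omega'/(rk)$. On each piece, a supporting line at the midpoint is within $\omega'/k^2\le\delta/N$ of $W$.

One line suffices on $|q-p|\le\delta/(4N)$, and $O(\log(2N/\delta))$ dyadic values of $r$ cover the rest. This gives a list of the required size. Finally, in the initial regime the DM solves (2.3) with $\widehat U_N$ in place of $U_N$, and loses at most $\delta$. ∎

*Proof of Proposition 5.* By (2.4), the value results from $N+1$ applications of operators $D_\sigma$. We may replace each reward by its positive part. By Proposition 3, each reward $g$ is then $2$-Lipschitz, and it takes values in $[0,4]$.

Let $\mathcal G$ be the grid of mesh $\Delta$ in $(0,1)$ that contains the prior. For $q\in\mathcal G$, let $D^\Delta_\sigma g(q)$ be the best payoff among exit times from intervals $(a',b')$ with $a'\le q\le b'$ in $\mathcal G$. This operator is non-expansive in the supremum norm. We claim that
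$$0\le D_\sigma g-D_\sigma^\Delta g\le4\Delta\quad\text{on }\mathcal G.$$

If immediate stopping is optimal, there is nothing to prove. Otherwise, the optimal time $\tau$ is the exit time from an interval $(a,b)\ni q$. On $\{\tau=\infty\}$, we interpret $q_\tau$ as the limit of the belief. Let $a'$ and $b'$ be the extreme grid points of $(a,b)$, and let $\tau'\le\tau$ be the exit time from $(a',b')$. The belief is a martingale confined to $[a,b]$ until $\tau$, and $q_{\tau'}$ is within $\Delta$ of an endpoint. Hence $\mathbb E|q_\tau-q_{\tau'}|\le2\Delta$. The claim follows from
$$e^{-\tau}g(q_\tau)\le e^{-\tau'}g(q_{\tau'})+2|q_\tau-q_{\tau'}|.$$

Let $k=\sqrt{1+2\sigma^2}$ and $\lambda(q)=\log\frac q{1-q}$. The functions $\sqrt{q(1-q)}\,e^{\pm k\lambda(q)/2}$ solve $2\sigma^{-2}q^2(1-q)^2v''=v$. Therefore
$$\mathbb E_q\big[e^{-\tau'};\,q_{\tau'}=b'\big]=\sqrt{\frac{q(1-q)}{b'(1-b')}}\;e^{-k(\lambda(b')-\lambda(q))/2}\;\frac{1-e^{-k(\lambda(q)-\lambda(a'))}}{1-e^{-k(\lambda(b')-\lambda(a'))}},$$
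and a symmetric formula holds at $a'$. The exponents are non-positive, and the last denominator is at least $1-e^{-4\Delta}$. Each candidate payoff can thus be evaluated within $\Delta$ in time polynomial in $L$ and $\log(1/\Delta)$.

The total error is at most $5(N+1)\Delta$, so we take $\Delta=\delta/(5(N+1))$. Tabulating all values requires $O(N\Delta^{-3})$ evaluations, which proves the time bound. Alternatively, we may evaluate the recursion depth first. It has depth at most $N+1$, and each level stores a bounded number of grid points and rounded values. This uses polynomial space. ∎
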